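# A Jitter Dichotomy for Symmetric Consensus under I.I.D. Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much bounded i.i.d. delays can slow down the row stochastic consensus algorithm of Tsianos and Rabbat. In this algorithm, simultaneous messages share the weight of their link, and the weight of a silent link goes to the self-loop. We assume symmetric weights, self-weights of at least $1/2$, and one fixed delay law on all links. If the possible delays differ by at most one iteration, the delay-free bound $O(\gamma^{-1}\log n)$ on the convergence time remains valid, where $\gamma$ is the spectral gap and $n$ is the number of nodes. For every other delay law, the worst case over networks with link weights at most $p$ is $\gamma^{-1}\exp(\Theta(np^2))$, up to factors polynomial in $n$. Exponential time occurs already for lazy Metropolis weights on trees of bounded degree. On these trees the consensus value can tend to $0$ while the initial average tends to $1$.

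## I. Introduction

This article asks what convergence rate can be proved in the random delay model of Tsianos and Rabbat [1]. They show that their row stochastic algorithm reaches consensus, and they leave open its rate and the statistics of its limit. They also suggest that a rate in expectation could be obtained from a Poincaré inequality for the mean update matrix.

The most favourable setting has symmetric weights and independent delays with the same law on every link. The mean update is then balanced, and one expects the delays to cost a factor that does not depend on the network. We show that this expectation fails as soon as two possible delays differ by two or more.

The reason is that independent delays produce dependent arrivals. A link that is silent now is more likely to deliver in nearby iterations. This changes the effective weight of the link by an amount that depends on the other weights of the receiver. The two directions of a link are therefore affected differently, and the differences can accumulate across a network.

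### A. Contributions

All results concern the algorithm above, with symmetric weights, self-weights of at least $1/2$, and a fixed bounded delay law. The *jitter* $J$ is the difference between the largest and smallest possible delays.

*An upper bound for all networks:* The convergence time is at most $C\gamma^{-1}e^{Cnp^2}\log n$. The exponential factor is absent if $J\le1$. It is also absent if all links have equal weight and $J$ is less than the shortest round trip time (Theorem 1).

*A matching lower bound:* For every delay law with $J\ge2$, we construct trees on which the time is at least $(c/n)e^{cnp^2}$ (Theorem 3). Hence the worst-case slowdown is polynomial in $n$ exactly when $p=O(\sqrt{(\log n)/n})$. The construction also rules out the suggested bound based on the mean matrix.

*The exponent on trees:* On any tree, the logarithm of the convergence time equals the barrier height of an explicit potential, up to an error that we bound (Theorem 2).

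*The consensus value:* We bound its bias, and show that for $J\ge2$ the bias can approach the whole range of the initial values (Corollary 2).

### B. Paper Organization

Section II discusses earlier work and Section III gives the model. Section IV computes the effective weights of the links. Upper bounds are in Section V and lower bounds in Section VI. Section VII lists limitations and open questions. One calculation is deferred to the Appendix.

### C. Notation

Vectors are bold, and $\operatorname{osc}\mathbf x=\max_ix_i-\min_ix_i$. Time intervals are sets of integers. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the delay law.

## II. Previous Work

Rates for consensus under arbitrary bounded delays are given in [2], [3]. Their worst-case time bounds are exponential in $n$, and do not show whether random delays can have such an effect. Exponentially slow examples are known for undirected graphs that change according to a designed schedule; see [4]. Here the graph and the weights are fixed.

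Moving the weight of a missing message to the self-loop is studied for packet drops by Fagnani and Zampieri [5]. In that work, and in the analysis of the consensus value in [6], the update matrices are independent over time. The mean matrix then governs the expected state. Conditions for convergence over Markovian random graphs are given in [7]. We know of no earlier exponential lower bound for symmetric weights with identically distributed independent delays.

We borrow several ideas. Lemma 5 uses the quadratic Lyapunov function of Touri and Nedić [8]. The bound on trees uses canonical paths [9] and the barrier height of Holley and Stroock [10]. The fact that unbiased but correlated noise can drive a current through an asymmetric periodic structure is known in physics as the ratchet effect [11], [12]. Our slow network is built on that principle.

## III. Distributed Averaging with Random Delays

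Let $P$ be a symmetric stochastic matrix with $p_{ii}\ge1/2$, whose graph $G$ is connected and has $n\ge2$ nodes. A *link* is an ordered pair $(i,j)$ with $i\ne j$ and $p_{ij}>0$. It carries messages from $j$ to $i$. Put
$$\gamma=1-\lambda_2(P),\qquad s_i=\sum_{j\ne i}p_{ij},\qquad \epsilon=\max_i s_i.$$
Let $p$ and $p_{\min}$ be the largest and smallest link weights, so that $p\le\epsilon\le1/2$.

At each time $t\ge0$, node $j$ sends $x_j(t)$ to its neighbours. A message with delay $d$ arrives at time $t+1+d$. The delays of all messages are independent with law $\mu$. Their smallest and largest possible values are $d_{\min}$ and $B$, and $J=B-d_{\min}$.

Let $\bar x_{ij}(t)$ be the mean of the messages arriving on $(i,j)$ at time $t$. The update of [1] is
$$x_i(t)=x_i(t-1)+\sum_{j:\ (i,j)\text{ delivers at }t}p_{ij}\big(\bar x_{ij}(t)-x_i(t-1)\big).\tag{1}$$
For $0<\delta\le1/2$, let $T(\delta)$ be the least $t_0$ such that $\mathbb E\operatorname{osc}\mathbf x(t)\le\delta$ for all $t\ge t_0$ and all $\mathbf x(0)\in[0,1]^n$. Write $T=T(1/2)$, and note that $T\ge1$.

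At a time $t>B$, a link is silent with probability $h=\prod_d(1-\mu_d)$ and delivers with probability $r=1-h>0$. The indicators of delivery at two such times $\ell\ge1$ apart have covariance $-\nu_\ell$, where
$$\nu_\ell=\prod_{d\in\mathbb Z}(1-\mu_d)(1-\mu_{d+\ell})-\prod_{d\in\mathbb Z}(1-\mu_d-\mu_{d+\ell}).$$
Comparing factors shows that $\nu_\ell\ge0$, and that $\nu_J>0$ when $J\ge1$. Define
$$\psi(s)=\sum_{\ell=1}^{J}\nu_\ell(1-rs)^{\ell-1}.$$
This polynomial is constant when $J\le1$. When $J\ge2$,
$$\psi(0)-\psi(s)\ge\nu_Jrs\qquad(0\le s\le1).\tag{2}$$

## IV. Effective Weights

### A. The Backward Walk

We trace a value back to its origin, using reversed time $u=-t$. For the analysis, extend the i.i.d. delays to messages sent at all integer times.

The *mark* $\xi_{ij}(u)$ is $0$ if link $(i,j)$ is silent at time $-u$. Otherwise it is $1+d$, where $d$ is the delay of a uniformly chosen arriving message. Put $a_{ij}(u)=\mathbb 1[\xi_{ij}(u)>0]$. The mark sequences are stationary, and are i.i.d. across links. On each link, the marks at times $\ge w$ are independent of those at times $<w-J$, because they involve different messages.

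Each node $i$ also has, at each time $u$, an independent *pointer* equal to $j$ with probability $p_{ij}$. A walk that is at $i$ at time $u$ reads this pointer. If it equals $j\ne i$, the walk *tries* link $(i,j)$ by reading $\xi_{ij}(u)$. If the mark is positive, the walk *lands* at $j$ at time $u+\xi_{ij}(u)$ and is in transit until then. In all other cases it is at $i$ at time $u+1$.

We write $X_u=i$ when the walk is at $i$ and not in transit. Its *history up to $u$* consists of its states up to time $u$ and of the pointers and marks that it read before $u$.

The actual algorithm sends nothing before time $0$. Call the walk whose marks use only the actual messages the *actual walk*. By induction on (1),
$$x_i(t)=\mathbb E\big[x_{X_0}(0)\mid\text{delays}\big]\tag{3}$$
for the actual walk started from $i$ at time $-t$. The two kinds of marks can be taken equal for $u<-B$. The two walks therefore agree until the first time $u\ge-B$ at which they are at a node. After that, the actual walk makes at most $B$ steps.

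**Lemma 1.**

*(a) As the starting time tends to $-\infty$, the joint law of the walk, pointers and marks on any finite time window converges. The limit is stationary, does not depend on the starting node, and gives positive probability to every node.*

*(b) Consider this stationary walk. Let $w\ge u$, and let $\mathcal A$ be an event determined by a finite part of the history up to $u$. Let $F$ be a set of links, none of which is tried during $[w-J,u-1]$ on $\mathcal A$. Given $\mathcal A$, the marks of $F$ at times $\ge w$ have their original law. They are independent of the marks of the other links and of the pointers at times $\ge u$.*

*Proof.* (a) Given the delays, the state of the walk, including its destination and remaining travel time, is a Markov chain. Each link delivers at least once in any $J+1$ consecutive times. So the walk can follow any path by waiting for deliveries. From any state it is at any prescribed node $N=2n(B+1)$ steps later with probability at least $2^{-N}p_{\min}^n$. Doeblin's argument gives convergence, uniformly in the delays and the starting state. The limit is stationary because the delays are.

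(b) First take a finite starting time and condition on a complete history in $\mathcal A$. This imposes separate conditions on the individual links and on the pointers before $u$. On a link of $F$, it constrains only marks at times $<w-J$. The claim follows for this history. Average over histories and pass to the limit. ∎

For the stationary walk, define
$$\rho_i=\Pr(X_0=i),\qquad f_{ij}=\Pr\big(a_{ij}(0)=1\mid X_0=i\big),\qquad R=\frac{\rho_{\max}}{\rho_{\min}}.$$
We call $p_{ij}f_{ij}$ the *effective weight* of the link. If arrivals were independent over time, every $f_{ij}$ would equal $r$.

**Lemma 2.** *Every link has $f_{ij}\ge f_0:=2^{-J}r$, and every node $i$ satisfies*
$$\sum_{j\ne i}p_{ij}\big(\rho_if_{ij}-\rho_jf_{ji}\big)=0.\tag{4}$$
*A walk started from $i$ is at $k$ at any given time with probability at most $2^J\rho_k/\rho_i$.*

*Proof.* Equation (4) says that the stationary rates of leaving $i$ and of landing at $i$ are equal.

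Consider the event that $X_{-J}=i$ and the next $J$ pointers of $i$ equal $i$. It has probability at least $2^{-J}\rho_i$. By Lemma 1(b), on this event the walk continues from time $0$ as a new walk started from $i$. This gives both inequalities. ∎

### B. Effect of Delays on the Weights

In two cases the effective weights have a simple exact form.

**Lemma 3.** *If $J\le1$, then $R=1$. If all links have the same weight and $J<2(d_{\min}+1)$, then $R\le1/f_0$.*

*Proof.* If $J=0$, then $f_{ij}=1$. Let $J=1$ and put $y=\Pr(X_0=i,\ a_{ij}(0)=0)$. The probability that $X_0=i$ and $(i,j)$ was tried at time $-1$ is $p_{ij}y$, since that try must have failed. In this case $a_{ij}(0)=1$, because a link cannot be silent twice in a row. Otherwise Lemma 1(b) applies. Thus $y=h(\rho_i-p_{ij}y)$, and
$$f_{ij}=1-\frac{h}{1+hp_{ij}}=f_{ji}.$$
With symmetric effective weights, (4) forces $\boldsymbol\rho$ to be constant.

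In the second case, a round trip takes at least $2(d_{\min}+1)>J$ steps. So Lemma 1(b) applies to all links $(i,j)$ whenever the walk lands at $i$. Decompose the event $X_0=i$ according to the last landing time. Symmetry between the neighbours of $i$ shows that $f_{ij}=f_i$ does not depend on $j$. By (4), $\rho_if_i$ is constant. ∎

In general we have the following expansion, which is proved in the Appendix. Its constants do not depend on the degrees.

**Lemma 4.** *There is a number $\beta$, depending only on $\mu$, such that every link satisfies*
$$f_{ij}=r+p_{ij}\psi(s_i)+\beta p_{ij}^2+O(p_{ij}\,p\,\epsilon).$$
*Consequently,*
$$\log\frac{f_{ij}}{f_{ji}}=\frac{p_{ij}}r\big(\psi(s_i)-\psi(s_j)\big)+O(p_{ij}\,p\,\epsilon).\tag{5}$$

## V. Convergence under Random Delays

### A. A Poincaré Bound

The Poincaré technique applies once it is used with the measure $\boldsymbol\rho$. Let $\Gamma$ be the least constant such that, for all $\mathbf y$,
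$$\min_b\sum_i\rho_i(y_i-b)^2\le\Gamma\sum_{i,j}\rho_ip_{ij}(y_i-y_j)^2.$$

**Lemma 5.** $T(\delta)\le C\,\Gamma\log\big(4/(\delta\rho_{\min})\big)$.

*Proof.* We represent (1) as an average of products of independent matrices. Let $\sigma_t$ be independent Bernoulli coins of mean $3/4$. Define $\mathbf z(t)$ by (1), with $\mathbf z(0)=\mathbf x(0)$ and with $p_{ij}$ replaced by $\frac43\sigma_tp_{ij}$. These updates are convex combinations with self-weight at least $1/3$. By linearity $\mathbf x(t)=\mathbb E[\mathbf z(t)\mid\text{delays}]$, so
$$\mathbb E\operatorname{osc}\mathbf x(t)\le\mathbb E\operatorname{osc}\mathbf z(t).$$

Divide the iterations into frames of length $K=B+1$. Let $\tau_m$ be the end of the $m$-th frame in which all coins are zero. Updates up to $\tau_m$ depend only on messages sent before $\tau_m-B$. Later updates depend only on messages sent from $\tau_m-B$ onward, and $\mathbf z$ is constant on $[\tau_m-B,\tau_m]$. Hence
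$$\mathbf z(\tau_{m+1})=A_m\mathbf z(\tau_m)\qquad(m\ge1),$$
where the $A_m$ are i.i.d. stochastic matrices independent of $\mathbf z(\tau_1)$. They have the law of the matrix $A$ that maps $\mathbf y$ to $\mathbf z(\tau_1)$ under a *warm start*, in which the nodes hold and send $\mathbf y$ at all times $t\le0$.

Let $\pi_i$ be the stationary probability that the walk is at $i$ or in transit to $i$. Then $\rho_i\le\pi_i\le K\rho_i$. Under a warm start, Lemma 1(a) gives $\mathbb Ez_k(t)\to\boldsymbol\pi^T\mathbf y$ for each $k$. Conditioning on $(\tau_1,A)$ shows that this limit also equals $\mathbb E[\boldsymbol\pi^TA\mathbf y]$. Therefore $\boldsymbol\pi^T\mathbb EA=\boldsymbol\pi^T$.

Let $V(\mathbf y)=\min_b\sum_i\pi_i(y_i-b)^2$, and shift $\mathbf y$ so that $\boldsymbol\pi^T\mathbf y=0$. The variance identity for row $i$ of $A$ gives
$$(A\mathbf y)_i^2\le\sum_jA_{ij}y_j^2-\sum_{j\ne i}A_{ii}A_{ij}(y_i-y_j)^2.$$
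With probability $3\cdot16^{-K}$, the first coin is $1$ and the next $2K-1$ coins are $0$. Then $A$ consists of a single update. It follows that $\mathbb E[A_{ii}A_{ij}]\ge16^{-K}rp_{ij}$ for $j\neq i$. Multiplying by $\pi_i$, summing and taking expectations, we obtain
$$\mathbb EV(A\mathbf y)\le(1-c_0/\Gamma)V(\mathbf y),\qquad c_0=16^{-K}r/K.$$
In particular $\Gamma\ge c_0$.

We have $(\operatorname{osc}\mathbf y)^2\le2V(\mathbf y)/\rho_{\min}$, and all values after time $\tau_{m+1}$ lie in the range of $\mathbf z(\tau_{m+1})$. Thus
$$\mathbb E\operatorname{osc}\mathbf z(t)\le\sqrt{2/\rho_{\min}}\;e^{-c_0m/(2\Gamma)}+\Pr(\tau_{m+1}>t).$$
A binomial tail bound makes the last term at most $e^{-m}$ for $t\ge Cm$. Take $m=\lceil(2\Gamma/c_0)\log(4/(\delta\rho_{\min}))\rceil$. ∎

### B. Effect of Delays on the Stationary Distribution

By (5), a link at node $i$ can have an asymmetry of order $ps_i$. Adding these along a path suggests $\log R=O(np\epsilon)$. However, node $i$ needs at least $s_i/p$ neighbours. The next lemma shows that sharing these neighbours does not help, so each node contributes only $O(p^2)$.

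**Lemma 6.** $\log R\le Cnp^2$.

*Proof.* Since $p_{ij}\le\min(p,s_i)$, equation (5) gives a constant $C_1>0$ such that
$$|\log(f_{ij}/f_{ji})|\le\kappa_i+\kappa_j,\qquad\kappa_i=C_1ps_i.$$
We show that for a small constant $\eta>0$, every $\zeta\in(\log\rho_{\min},\log\rho_{\max})$ has a radius $b>0$ with
$$\#\{j:|\log\rho_j-\zeta|\le b\}>\eta b/p^2.\tag{6}$$

Suppose that (6) fails for some $\zeta$ and all $b$. Put
$$\theta_i=\log\rho_i-\zeta,\qquad S=\{i:|\theta_i|\le2\kappa_i\}.$$
Let $\chi_i=0$ on $S$ and $\chi_i=\operatorname{sign}\theta_i$ elsewhere. The rescaled net flow from $j$ to a neighbour $i$ is
$$N_{ji}=e^{-\zeta}p_{ij}(\rho_jf_{ji}-\rho_if_{ij})=p_{ij}f_{ij}e^{\theta_i}(e^{\lambda_{ji}}-1),$$
where $\lambda_{ji}=\theta_j-\theta_i+\log(f_{ji}/f_{ij})$. By (4),
$$\sum_{\text{edges }\{i,j\}}(\chi_j-\chi_i)N_{ji}=0.\tag{7}$$
We show that this sum is positive.

If $\chi_j=1$ and $\chi_i=-1$, then $\lambda_{ji}>0$, so the edge contributes a positive amount. If $S$ is empty, such an edge exists by connectivity, and we have a contradiction. Assume that $S$ is not empty.

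The remaining nonzero terms have $i\in S$ and $j\notin S$. For these,
$$\chi_j\lambda_{ji}\ge|\theta_j|-\kappa_j-3\kappa_i\ge|\theta_j|/2-3\kappa_i.$$
Call a neighbour $j$ of $i\in S$ *far* if $|\theta_j|>8\kappa_i$, and *near* otherwise. We have $\kappa_i\le C_1$, $|\theta_i|\le2C_1$ and $f_0\le f_{ij}\le1$. So there is a constant $L\ge1$ such that, for $j\notin S$,
$$\chi_jN_{ji}\ge\begin{cases}p_{ij}\kappa_i/L&\text{if }j\text{ is far},\\-Lp_{ij}\kappa_i&\text{if }j\text{ is near}.\end{cases}$$

Give each link $(i,j)$ with $i\in S$ the mass $p_{ij}\kappa_i$. The total mass is $\Sigma=\sum_{i\in S}s_i\kappa_i>0$. We bound two parts of it.

1. Since (6) fails, the near neighbours of $i$ have total weight at most $p\cdot8\eta\kappa_i/p^2=8C_1\eta s_i$. With $\eta=1/(32C_1L^2)$, the near links have mass at most $\Sigma/(4L^2)$.
2. If $j$ is far and $j\in S$, then $\kappa_i<\kappa_j/4$. By the symmetry of $P$, these links have mass at most $\frac14\sum_{j\in S}s_j\kappa_j=\Sigma/4$.

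The far links with $j\notin S$ therefore have mass at least $\Sigma/2$. The sum in (7) is at least $\Sigma/(2L)-\Sigma/(4L)>0$. This contradiction proves (6).

The radii in (6) are less than $np^2/\eta$. By the Vitali covering lemma, some disjoint subfamily of the intervals $[\zeta-b,\zeta+b]$ covers $(\log\rho_{\min},\log\rho_{\max})$ after each is enlarged five times. By (6), the radii of a disjoint family sum to at most $np^2/\eta$. Hence $\log R\le10np^2/\eta$. ∎

**Theorem 1.** *For every $P$ and $\mu$ as in Section III,*
$$T(\delta)\le C\gamma^{-1}e^{Cnp^2}\log(n/\delta).$$
*The factor $e^{Cnp^2}$ can be omitted if $J\le1$. It can also be omitted if all links have the same weight and $J<2(d_{\min}+1)$.*

*Proof.* Comparison with the uniform measure gives $\Gamma\le R/(2\gamma)$. Since $\sum_i\rho_i\ge1/(B+1)$, we have $\rho_{\min}\ge1/((B+1)nR)$. Lemma 5 yields $T(\delta)\le CR^2\gamma^{-1}\log(n/\delta)$. Apply Lemma 6 or Lemma 3. ∎

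## VI. Lower Bounds

### A. Consensus on Trees

Let $G$ be a tree of diameter $D$. Summing (4) over one side of an edge gives
$$\rho_j/\rho_i=f_{ij}/f_{ji}.\tag{8}$$
In particular, this ratio lies in $[f_0,1/f_0]$ for neighbours.

**Lemma 7.** *Let $k$ lie strictly between $i$ and $j$ in the tree. Give initial value $0$ to the component of $i$ in $G-k$, and $1$ to all other nodes. Then*
$$\mathbb E[x_j(t)-x_i(t)]\ge1-Cn(t+1)\frac{\rho_k}{\min(\rho_i,\rho_j)}.$$

*Proof.* By (3), $\mathbb Ex_i(t)$ is at most the probability that the actual walk from $i$ reaches $k$. In that case the walk with extended marks visits a node within distance $B$ of $k$ during $[-t,0]$. By (8), each such node $l$ has $\rho_l\le f_0^{-B}\rho_k$. Lemma 2 and a union bound give $\mathbb Ex_i(t)\le Cn(t+1)\rho_k/\rho_i$. The same argument bounds $\mathbb E[1-x_j(t)]$. ∎

Define a potential $U$ on the nodes, up to an additive constant, by
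$$U_j-U_i=\frac{p_{ij}}r\big(\psi(s_j)-\psi(s_i)\big)\qquad\text{for each link }(i,j).$$
Its *barrier height* is
$$H(U)=\max\big\{U_k-\max(U_i,U_j):\ k\text{ lies on the path from }i\text{ to }j\big\}.$$
The endpoints of the path are allowed, so $H(U)\ge0$.

**Theorem 2.** *For every $P$ and $\mu$ as in Section III such that $G$ is a tree,*
$$\log T=H(U)+O\big(Dp^2\epsilon+\log(n/p_{\min})\big).$$

*Proof.* Put $H^*=H(-\log\boldsymbol\rho)$. By (5) and (8), $H^*=H(U)+O(Dp^2\epsilon)$. Lemma 7 and $T\ge1$ give $T\ge ce^{H^*}/n$.

For the upper bound, let $o$ maximize $\rho_o$. Every node $k$ on the path from $i$ to $o$ has $\rho_i\le e^{H^*}\rho_k$. Cauchy–Schwarz along these paths gives
$$\sum_i\rho_i(y_i-y_o)^2\le\frac{n^2e^{H^*}}{p_{\min}}\sum_{k,l}\rho_kp_{kl}(y_k-y_l)^2.$$
Thus $\Gamma\le n^2e^{H^*}/p_{\min}$. Also $\log(1/\rho_{\min})\le Cn$ by Lemma 6. Now apply Lemma 5. ∎

### B. A Slow Network

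To create a high barrier, we let $s_i$ rise across heavy links and fall across light links. Fix integers $\Delta\ge2$ and $M\ge1$, and let $0<\epsilon\le1/2$. An *arm* is a path
$$o_0,\ g_1,\ g'_1,\ o_1,\ g_2,\ g'_2,\ o_2,\ \dots,\ g_M,\ g'_M,\ o_M,$$
with leaves attached so that each $g_l$ has degree $\Delta$ and each $g'_l$ has degree $2\Delta$. *Cell $l$* consists of $g_l$, $g'_l$, their attached leaves, and $o_l$.

Join two arms at $o_0$ and use the Metropolis weights
$$p_{ij}=\frac{\epsilon}{\max(\deg i,\deg j)}.$$
The choice $\epsilon=1/2$ is the lazy Metropolis rule. This network has $n=1+2M(3\Delta-1)$ nodes, $\max_is_i=\epsilon$, $p=\epsilon/\Delta$ and $p_{\min}=p/2$.

**Theorem 3.** *Let $J\ge2$. There is $\Delta_0$, depending only on $\mu$, such that for all $\Delta\ge\Delta_0$, $M\ge1$ and $0<\epsilon\le1/2$, the network above satisfies*
$$\gamma^{-1}\le\frac{2n^2}{p},\qquad T\ge\frac cn\exp\Big(\frac{\nu_J}{24}\,np^2\Big).$$

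*Proof.* The path argument of Theorem 2 with the uniform measure gives $\gamma^{-1}\le n^2/p_{\min}$.

The three edges from $o_{l-1}$ to $o_l$ have weights $p$, $p/2$ and $p/2$. Moreover $s_{g_l}=\epsilon-p/2$, $s_{g'_l}=\epsilon$, and $s_o\le2p$ for $o=o_{l-1},o_l$. By (5), (8) and (2),
$$\begin{aligned}
\log\frac{\rho_{o_l}}{\rho_{o_{l-1}}}&=\frac pr\big(\psi(0)-\psi(\epsilon)\big)+\frac p{2r}\big(\psi(\epsilon)-\psi(0)\big)+O(p^2)\\
&\ge\frac{\nu_Jp\epsilon}2-Cp^2.
\end{aligned}$$
Since $p=\epsilon/\Delta$, for $\Delta\ge4C/\nu_J$ we obtain
$$\rho_{o_l}\ge e^{\Lambda}\rho_{o_{l-1}},\qquad\Lambda=\nu_Jp\epsilon/4.\tag{9}$$
Apply Lemma 7 with $k=o_0$ and with $i,j$ the ends of the two arms. It gives $T\ge ce^{M\Lambda}/n$. Finally, $n\le6M\Delta$ implies $M\Lambda\ge\nu_Jnp^2/24$. ∎

Let $W(n,\bar p)$ be the supremum of $\gamma T$ over the protocols of Section III with at most $n$ nodes and link weights at most $\bar p$.

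**Corollary 1.** *Let $n\ge2$ and $0<\bar p\le1/2$. If $J\le1$, then $W(n,\bar p)\le C\log n$. If $J\ge2$, then*
$$c\,n^{-4}e^{cn\bar p^2}\le W(n,\bar p)\le Ce^{Cn\bar p^2}\log n.$$
*In the second case, $W$ is polynomially bounded in $n$ if and only if $\bar p=O(\sqrt{(\log n)/n})$.*

*Proof.* The upper bounds follow from Theorem 1. If $n\ge6\Delta_0$ and $\bar p\ge n^{-1/2}$, apply Theorem 3 with $\Delta=\Delta_0$, $\epsilon=\bar p$ and $M=\lfloor n/(6\Delta_0)\rfloor$.

Otherwise $n\bar p^2=O(1)$, and it suffices to take two nodes joined with weight $\bar p$. They have $\gamma=2\bar p$. Each value moves by at most $\bar p$ per iteration, so $T\ge1/(4\bar p)$. ∎

We can now assess the mean matrix approach suggested in [1]. Fill the zero rows of the augmented matrices there by letting every delay chain copy its sender. This does not affect the compute nodes, because empty chains receive weight zero. The mean matrix then describes the fixed-delay protocol
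$$x_i(t)=(1-rs_i)x_i(t-1)+\sum_{j\ne i}\sum_{m\ge1}p_{ij}\Pr(\xi_{ij}(0)=m)\,x_j(t-m).$$
Its stationary distribution is constant on the compute nodes. After unused chains are removed, every transition carries stationary flow at least $cp_{\min}/n$, and shortest paths have length $O(n)$. Its Poincaré constant is therefore $O(n^2/p_{\min})$.

For fixed $\epsilon$ and $\Delta\ge\Delta_0$, however, Lemma 7 and (9) keep the *expected* values of two nodes apart for a time exponential in $n$. So this Poincaré constant does not bound the rate, even in expectation.

### C. The Consensus Value

Let $v$ be the common limit of the node values [1, Theorem 2], and let $x_{\rm ave}$ be the initial average.

**Corollary 2.**

*(a) For every $P$ and $\mu$ as in Section III and every $\mathbf x(0)\in[0,1]^n$,*
$$|\mathbb Ev-x_{\rm ave}|\le C(\epsilon+np^2).$$

*(b) In the setting of Theorem 3, give value $0$ to the last $k$ cells of each arm and $1$ to all other nodes. Then*
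$$x_{\rm ave}\ge1-k/M,\qquad\mathbb Ev\le Ce^{-\Lambda k}.$$
*For fixed $\epsilon$ and $\Delta$ and $k=\lceil\sqrt M\rceil$, the average tends to $1$ and $v$ tends to $0$ in probability as $M\to\infty$.*

*Proof.* As $t\to\infty$, the law of the first node occupied at a time $u\ge-B$ tends to the law $\boldsymbol\pi$ from Lemma 5. The actual walk then makes at most $B$ steps.

(a) The walk moves during these steps with probability at most $B\epsilon$. The stationary probability of being in transit is also at most $B\epsilon$. Finally, $\boldsymbol\rho/\sum_i\rho_i$ is within total variation distance $1-1/R\le\log R$ of the uniform law. Apply (3) and Lemma 6.

(b) The bound on $x_{\rm ave}$ follows by counting nodes. For the other bound we may assume $k>B$. Then $\mathbb Ev$ is at most the $\boldsymbol\pi$-mass of $o_0$ and the cells $l\le M-k+B$.

By (8), the $\boldsymbol\rho$-mass of cell $l$ is $\Theta(\Delta\rho_{o_l})$. By (9), it is at most $Ce^{-\Lambda(k-B)}$ times the mass of cell $l+k-B$. Also $\rho_{o_0}\le e^{-\Lambda k}$. Sum over the cells and use $\pi_i\le(B+1)\rho_i$. ∎

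## VII. Concluding Remarks and Future Work

For algorithm (1) with lazy symmetric weights, the delay-free bound survives on all networks exactly when the jitter is at most one. For larger jitter it survives if the link weights are $O(n^{-1/2})$. Weights of larger order than $\sqrt{(\log n)/n}$ allow a superpolynomial slowdown.

These results are asymptotic in the network size, and the constant in the lower bound can be small. For delays uniform on $\{0,1,2\}$ we have $\nu_2=16/729$, so the effect should not be expected in small simulations. We have not optimized the dependence on the delay law, and our upper bound has constants exponential in $B$. The results do not concern Push-Sum.

Two questions remain. One is the sharp dependence on $B$. The other is whether equal link weights still prevent the slowdown when the jitter reaches the round trip time.

## Appendix: Proof of Lemma 4

The case $J=0$ is trivial, so let $J\ge1$. Fix a link $e=(i,j)$. Put $e^*=(j,i)$, $q=p_{ij}$, $Y_u=\mathbb 1[X_u=i]$ and $\bar a=a-r$.

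The stationary walk tries $(k,l)$ at a given time with probability $\rho_kp_{kl}$. Given any history, the probability of a try at the next step is at most:

- $p_{kl}$ for a specified link $(k,l)$;
- $p$ for some link leading to a specified node;
- $\epsilon$ for any link.

Also, (4) gives $\rho_jq\le\rho_i\epsilon/f_0$. We use these bounds with union bounds over windows of length $O(1)$.

A *test function* is a bounded function $\varphi$, of mean zero, of finitely many marks $\xi_e(w)$ with $w\ge0$. All those used below are bounded by an absolute constant. For $-J\le u\le0$, define
$$y_u=\mathbb E[Y_u\varphi]/\rho_i.$$
By Lemma 1(b), only histories that try $e$ during $[-J,u-1]$ contribute. Hence
$$y_{-J}=0,\qquad y_u=O(q).\tag{10}$$

Let $I_{u+1}$ indicate a landing at $i$ at time $u+1$. For $-J\le u\le-1$, accounting for departures and landings gives
$$\rho_iy_{u+1}=(1-rs_i)\rho_iy_u-\sum_{k\ne i}p_{ik}\mathbb E[Y_u\bar a_{ik}(u)\varphi]+\mathbb E[I_{u+1}\varphi].\tag{11}$$
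We evaluate the terms in turn.

*1. Other links.* Let $k\ne j$. By Lemma 1(b), a history contributes to $\mathbb E[Y_u\bar a_{ik}(u)\varphi]$ only if it tries both $e$ and $(i,k)$ during $[u-J,u-1]$. This has probability $O(\rho_iqp_{ik})$. These terms of (11) therefore sum to $O(\rho_iqp\epsilon)$.

*2. The link $e$.* Write $\bar a_e(u)\varphi=b_u+\varphi_u$, where $b_u=\mathbb E[\bar a_e(u)\varphi]$. Then
$$\mathbb E[Y_u\bar a_e(u)\varphi]=\rho_ib_u+\mathbb E[Y_u\varphi_u].$$
After the time shift that takes $u$ to $0$, the function $\varphi_u$ is a test function.

*3. Landings.* Only histories that try $e$ during $[-J,u]$ contribute to $\mathbb E[I_{u+1}\varphi]$. Let $w$ be the first such time. If there are three or more tries during $[w,u]$, the first is of $e$ and the last leads to $i$. This has probability $O(\rho_iq\epsilon p)$.

Otherwise there are exactly two tries. The walk crosses $e$ with some travel time $m$, waits at $j$ until a time $w'$, and crosses $e^*$ with travel time $u+1-w'$.

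Let $\mathcal G_w$ be the event that $X_w=i$ and neither $e$ nor $e^*$ is tried during $[w-J,w-1]$. Then $\Pr(\mathcal G_w)=\rho_i(1+O(\epsilon))$. The two-try histories outside $\mathcal G_w$ have probability $O(\rho_i\epsilon q^2)$. On $\mathcal G_w$, a try of $e$ at $w$ is automatically the first in $[-J,u]$. By Lemma 1(b), the pattern $(w,m,w')$ contributes
$$\Pr(\mathcal G_w)\,q^2\,p_{jj}^{\,w'-w-m}\;\mathbb E\big[\mathbb 1[\xi_e(w)=m]\varphi\big]\Pr\big(\xi_{e^*}(w')=u+1-w'\big).$$
Since $p_{jj}=1-O(\epsilon)$, summing over the patterns gives
$$\mathbb E[I_{u+1}\varphi]=\rho_i\big(q^2\beta_u(\varphi)+O(qp\epsilon)\big),$$
where $\beta_u(\varphi)$ depends only on $\mu$, $u$ and $\varphi$.

Equation (11) now reads
$$y_{u+1}=(1-rs_i)y_u-qb_u-q\,\frac{\mathbb E[Y_u\varphi_u]}{\rho_i}+q^2\beta_u(\varphi)+O(qp\epsilon).\tag{12}$$
We use it twice. First, (10) applied to $\varphi$ and to $\varphi_u$ reduces it to $y_{u+1}=y_u-qb_u+O(q\epsilon)$. So every test function satisfies
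$$\frac{\mathbb E[Y_0\varphi]}{\rho_i}=q\,\alpha(\varphi)+O(q\epsilon),\qquad\alpha(\varphi)=-\sum_{u=-J}^{-1}b_u.\tag{13}$$

Next take $\varphi=\bar a_e(0)$, so that $y_0=f_{ij}-r$ and $b_{-\ell}=-\nu_\ell$. By stationarity, (13) applies to the shifted $\varphi_u$. Substituting it in (12) gives
$$y_{u+1}=(1-rs_i)y_u+q\nu_{-u}+q^2\beta'_u+O(qp\epsilon),$$
where $\beta'_u$ depends only on $\mu$ and $u$. Iterating from $y_{-J}=0$ proves the expansion, with $\beta=\sum_u\beta'_u$.

Finally, the terms $\beta q^2$ cancel in the difference
$$f_{ij}-f_{ji}=q\big(\psi(s_i)-\psi(s_j)\big)+O(qp\epsilon),$$
which is $O(q\epsilon)$. By the mean value theorem, $\log(f_{ij}/f_{ji})$ is this difference divided by a number that is at least $f_0$ and equals $r+O(q)$. This proves (5). ∎

## References

[1] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839, 2012.

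[2] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *Journal of Global Optimization*, vol. 47, 2010.

[3] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events," *SIAM Journal on Control and Optimization*, vol. 47, 2008.

[4] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454, 2011.

[5] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

[6] V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie, "On asymptotic consensus value in directed random networks," in *49th IEEE Conference on Decision and Control*, 2010.

[7] I. Matei, J. S. Baras, and C. Somarakis, "Convergence results for the linear consensus problem under Markovian random graphs," *SIAM Journal on Control and Optimization*, vol. 51, 2013.

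[8] B. Touri and A. Nedić, "Product of random stochastic matrices," arXiv:1110.1751, 2011.

[9] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *The Annals of Applied Probability*, vol. 1, 1991.

[10] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Communications in Mathematical Physics*, vol. 115, 1988.

[11] M. O. Magnasco, "Forced thermal ratchets," *Physical Review Letters*, vol. 71, 1993.

[12] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.
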